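# A SHORT PROOF OF THE DELETION FORMULA FOR OUTLIER SET ESTIMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the drop in the minimal residual sum of squares when L observations are deleted from a linear regression. Theorem 4 of Kashyap and Maiyuran (1993) writes this drop in two ways as a quadratic form in the residuals of the full fit, provided the retained regressors have full rank, and uses it to characterize the optimal inlier set. We prove the whole theorem by summing one scalar equation in four ways. The proof uses only the normal equations. It needs no matrix inversion lemma, no auxiliary model and no completion of a square. It also gives a version of the formula when the full set of regressors has full rank but the retained set does not. The identities involved are classical, and the contribution is the short derivation.

## I. Introduction

We consider a data set {(xᵢ, yᵢ), i = 1, …, N}, with xᵢ ∈ ℝᵖ⁺¹ and yᵢ ∈ ℝ, to which a linear model is to be fitted after L suspected outliers are removed, 1 ≤ L < N. We identify each observation with its index and put A = {1, …, N}. No distributional assumption is needed. For U ⊂ A let

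$$J(U,\alpha)=\sum_{i\in U}(y_i-x_i^T\alpha)^2,\qquad J_1(U)=\min_\alpha J(U,\alpha),$$

and let α_U be a minimizer. The gradient vanishes at α_U, which gives the normal equations

$$\sum_{i\in U}x_i\,(y_i-x_i^T\alpha_U)=0. \tag{1.1}$$

**Definition 1 (full rank):** U has full rank if the vectors xᵢ, i ∈ U, span ℝᵖ⁺¹. In that case we put $P_U=\left(\sum_{i\in U}x_ix_i^T\right)^{-1}$.

**Definition 2 (optimal inlier set):** A set $S_L^*$ is an optimal inlier set if, together with some α, it minimizes J(S, α) over all α and all S ⊂ A of size N − L.

This is the least trimmed squares criterion [Rousseeuw, 1984]. The central result of [Kashyap and Maiyuran, 1993], their Theorem 4, evaluates J₁(S) for every candidate S of full rank from the single fit α_A. Their proof updates P_A and α_A by the matrix inversion lemma, substitutes the updates into a closed form for J₁(S), and cancels terms.

The idea of the present proof is to multiply each observation's residual under the full fit by its residual under the reduced fit. These products add up to J₁(A) over A and to J₁(S) over S. The drop is therefore the sum of the L deleted products, and only a linear relation between the two kinds of residual remains to be found.

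Section II gives the proof and Section III a numerical illustration. Earlier proofs, including those shorter than the original, are compared with ours in Section IV.

## II. The Deletion Formula and Its Proof

Assume that A has full rank. Let O ⊂ A have L members and let S = A − O. For **every** i ∈ A define the two residuals

$$r_i=y_i-x_i^T\alpha_A,\qquad e_i=y_i-x_i^T\alpha_S .$$

Let r_O and e_O be the L-vectors of these residuals for i ∈ O. Let B be the matrix with columns xᵢ, i ∈ O, in the same order. Put

$$H=B^TP_AB,\qquad K=B^TP_SB,$$

where K is defined when S has full rank.

**Theorem 1** (Theorem 4 of [Kashyap and Maiyuran, 1993]):

A) If S has full rank, then I − H is invertible and

$$J_1(S)=J_1(A)-r_O^T(I-H)^{-1}r_O .$$

B) If S has full rank, then

$$J_1(A)-J_1(S)=r_O^T(I+K)\,r_O .$$

C) The optimal inlier sets $S_L^*$ are exactly the complements of the L-element sets O that maximize J₁(A) − J₁(A − O).

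The rank condition is implicit in the original statement, which uses P_S.

**Proof:** Put d = α_A − α_S. Then

$$e_i-r_i=x_i^Td\qquad\text{for all } i\in A, \tag{2.1}$$

and (1.1) says that $\sum_A x_ir_i=0$ and $\sum_S x_ie_i=0$.

Sum (2.1) over A with weights rᵢ, and over S with weights eᵢ. The right side vanishes both times, so $J_1(A)=\sum_A r_ie_i$ and $J_1(S)=\sum_S r_ie_i$. Hence

$$J_1(A)-J_1(S)=r_O^Te_O. \tag{2.2}$$

Now sum (2.1) over A, and over S, with weights xᵢ. The normal equations give $\sum_A x_ie_i=Be_O$ and $\sum_S x_ir_i=-Br_O$, so

$$Be_O=P_A^{-1}d,\qquad Br_O=P_S^{-1}d. \tag{2.3}$$

Substituting each resulting value of d into $e_O-r_O=B^Td$ gives

$$r_O=(I-H)\,e_O,\qquad e_O=(I+K)\,r_O. \tag{2.4}$$

Part B: Insert the second equation of (2.4) in (2.2).

Part A: By (2.4), (I + K)(I − H)e_O = e_O, whatever the responses are. Varying the deleted responses yᵢ, i ∈ O, leaves α_S, H and K fixed and makes e_O run through all of ℝᴸ. Thus I + K = (I − H)⁻¹, and part A follows from part B.

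Part C: Minimizing J(S, α) first over α leaves J₁(S), and J₁(A) does not depend on S. ∎

**Comment 1:** The auxiliary results of Kashyap and Maiyuran are by-products here. Their Theorem 3 is I + K = (I − H)⁻¹. Their Theorem 10, on masked outliers, is (2.4). Parts (iii) and (iv) of their Theorem 2 follow from (2.3) and (2.4):

$$\alpha_A-\alpha_S=P_AB(I-H)^{-1}r_O=P_SB(I+K)^{-1}e_O .$$

The matrix updates in parts (i) and (ii) of that theorem are never needed.

**Comment 2:** The search in part C can meet sets S that lack full rank, for example when a regressor is an indicator variable. Neither quadratic form is then defined. The same argument covers this case, as the next theorem shows.

**Theorem 2:** Let A have full rank, and let S = A − O have any rank.

A) The system (I − H)v = r_O has a solution, and every solution satisfies

$$J_1(A)-J_1(S)=r_O^Tv .$$

B) I − H is invertible if and only if S has full rank.

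The proof is in the appendix.

## III. Example

**Example 1 (a masked point):** Take N = 5, xᵢ = (i − 3, 1)ᵀ and the responses in Table 1, with the candidate outlier set O = {4, 5}. Then α_A = (3, 4)ᵀ and α_S = (0, 0)ᵀ.

TABLE 1

| i | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| yᵢ = eᵢ | 1 | −2 | 1 | 10 | 10 |
| rᵢ | 3 | −3 | −3 | 3 | 0 |
| rᵢeᵢ | 3 | 6 | −3 | 30 | 0 |

The first three products add up to J₁(S) = 6, and all five to J₁(A) = 36. The two matrices are

$$I-H=\begin{pmatrix}0.7&-0.4\\-0.4&0.4\end{pmatrix},\qquad I+K=\begin{pmatrix}10/3&10/3\\10/3&35/6\end{pmatrix}.$$

They are inverse to each other, and with r_O = (3, 0)ᵀ both quadratic forms equal 30. Point 5 is completely masked: its residual is 10 under the reduced fit and 0 under the full fit.

## IV. Discussion and Comparison

Kashyap and Maiyuran credit the case L = 1 to [Cook, 1977]. The formula for general L also predates their report. The drop is the statistic Q_k of [Gentleman and Wilk, 1975]; see also [Draper and John, 1981] and [Cook and Weisberg, 1982]. We therefore compare our proof with the two shortest earlier derivations known to us, as well as with the original.

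The first is the mean shift argument, as in [Draper and John, 1981]. One adds an indicator regressor for each deleted point and checks that the enlarged model has residual sum of squares J₁(S). One then eliminates α using the symmetry and idempotence of the residual projector. This leaves

$$J_1(S)=\min_\gamma\left\{J_1(A)-2\gamma^Tr_O+\gamma^T(I-H)\gamma\right\}.$$

After showing that I − H is positive definite, one minimizes and obtains part A. Part B requires an inversion identity or a second minimization.

The second is the standard expansion about the full fit,

$$J(S,\alpha_A+c)=J_1(A)-r_O^Tr_O+2c^TBr_O+c^TP_S^{-1}c .$$

Completing the square gives part B. Part A again requires an inversion identity or a second minimization.

TABLE 2 (What is used to obtain both A and B)

| Proof | Auxiliary model | Quadratic expanded | Separate inversion identity |
|---|---|---|---|
| Kashyap and Maiyuran | no | yes | two |
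| Mean shift | yes | yes | one, or a second minimization |
| Completing the square | no | yes | one, or a second minimization |
| Section II | no | no | none |

If only one of the two formulas is wanted, the saving over these short proofs is small. The gain is in the full theorem, where both formulas and the existence of the inverse come from the same four sums.

The individual identities in our proof have precedents.

- The two relations (2.4) between fitted and predicted residuals are in [Bingham, 1977]. The first is often proved by replacing the deleted responses with their predictions, as in [Izzo et al., 2020] and [Cao and Stringer, 2026].
- The second equation of (2.3) is obtained directly from the normal equations in Proposition 1 of [Konrad and Kuschnig, 2025], who credit a referee. Our derivation of it is essentially theirs.
- For L = 1, (2.2) is the rule of recursive least squares that the minimal cost grows by the product of the a priori and a posteriori errors [Haykin, 2002].
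- Pairing the two kinds of residual is also the theme of [Haslett and Hayes, 1998] and [Haslett, 1999], who allow correlated errors. The latter derives deletion diagnostics for arbitrary subsets and is close in aim to this note.

What we offer is the arrangement. The product identity (2.2) comes first, from orthogonality alone, and the inversion identity is read off from the two fits. We have not seen the theorem proved this way, but we cannot exclude an earlier appearance of so elementary an argument. In particular, we know [Bingham, 1977] and [Haslett, 1999] only through their abstracts, and we cite the other older literature from memory or through secondary accounts. The proofs in this note depend on none of these works.

## Appendix

**Proof of Theorem 2:**

Part A: Let α_S be any minimizer of J(S, ·). Equation (2.2) and the first equations of (2.3) and (2.4) were derived without P_S, so they still hold. Thus v = e_O is a solution. For any solution v, the symmetry of H gives

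$$r_O^Tv=e_O^T(I-H)v=e_O^Tr_O=J_1(A)-J_1(S).$$

Part B: If S has full rank, I − H is invertible by Theorem 1. Otherwise choose c ≠ 0 with xᵢᵀc = 0 for all i ∈ S. Then $P_A^{-1}c=BB^Tc$, that is, $c=P_ABw$ with $w=B^Tc$. Since c ≠ 0, we have w ≠ 0. Multiplying by Bᵀ gives w = Hw, so I − H is singular. ∎
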